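# Gluon Without the Answer Key

Claude

*Autonomous unpublished manuscript*

### (The Price of Unknown Layer-wise Smoothness)

**Abstract.** With the right radii, the layer-wise optimizer Gluon converges at a rate governed by the harmonic mean of its layers' smoothness constants. Those radii, however, are computed from the constants. We ask what the same guarantee costs when the layers interact and the constants must be learned during the run. Suppose tuned Gluon is guaranteed to finish in $O(N)$ steps on $p$ layers. Under the descent inequality that its proof uses, the deterministic oracle complexity without the constants is $\Theta(N(1+p/\log N))$, once $N$ exceeds a threshold polynomial in $p$. Randomization saves at most a factor $O(\log p)$. If the inequality also holds from below, the deterministic overhead falls to its square root, up to a factor $O(\sqrt{\log p})$. In all three settings, a constant overhead is possible only when $N$ is exponential in $p$. The upper bounds allow arbitrary layer norms and $(L^0,L^1)$-smoothness.

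## 1 Introduction

Optimizers such as Muon and Scion update each weight matrix through a linear minimization oracle (LMO) over a norm ball with its own radius. Riabinin et al. [1] analyze them in one framework, Gluon, and derive the radii from layer-wise smoothness constants. They fit these constants along training runs and suggest that the resulting radii can take over from manual tuning. We ask what remains of the guarantee when the evaluations spent on learning the constants are counted.

We minimize a continuously differentiable, possibly nonconvex function $f$ that is bounded below. Its argument $X=[X_1,\dots,X_p]$ has $p$ finite-dimensional layers. Layer $i$ carries a norm $\|\cdot\|_{(i)}$ with dual $\|\cdot\|_{(i)\star}$, and we write $g_i(X)=\|\nabla_if(X)\|_{(i)\star}$. The *Gluon step* from $X$ with radii $t_i\ge0$ is
$$Y_i\in\arg\min\{\langle\nabla_if(X),Z\rangle:\|Z-X_i\|_{(i)}\le t_i\}.$$
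It satisfies $\langle\nabla_if(X),Y_i-X_i\rangle=-t_ig_i(X)$.

## 2 Tuned vs. untuned Gluon

### 2.1 Interacting layers

Assumption 1 of [1] bounds the change in $\nabla_if$ by a multiple of $\|X_i-Y_i\|_{(i)}$. Read literally, it makes $\nabla_if$ a function of $X_i$ alone. The deterministic analysis in [1] needs only a consequence of it, which does allow interaction. For $L=(L^0,L^1)\in\mathbb R_+^{2p}$, put
$$\ell_i(X)=L_i^0+L_i^1g_i(X),\qquad B_f(X,Y)=f(Y)-f(X)-\langle\nabla f(X),Y-X\rangle .$$

**Assumption A (one-sided).** For all $X,Y$, we have $B_f(X,Y)\le\frac12\sum_i\ell_i(X)\|Y_i-X_i\|_{(i)}^2$.

**Assumption B (two-sided).** The same bound holds for $|B_f(X,Y)|$.

Assumption B is the conclusion of [1, Lemma 1]. Assumption A is the half used to prove [1, Theorem 1], and it is the full-network case of the model adopted in [2].

### 2.2 What layer-wise radii buy

Under Assumption A, the radii $t_i=g_i/\ell_i$ decrease $f$ by at least half of
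$$\mathcal G_L(X)=\sum_{i=1}^p\frac{g_i(X)^2}{L_i^0+L_i^1g_i(X)}\qquad(0/0:=0).$$
So if $f(X^0)-\inf f\le N\varepsilon$, tuned Gluon visits a point with $\mathcal G_L\le\varepsilon$ within $2N+1$ queries. The harmonic-mean rate of [1, Theorem 1] follows from this statement by Cauchy–Schwarz. The quantity $\mathcal G_L$ does not depend on how the individual layer norms are scaled.

The weights in $\mathcal G_L$ are where layer-wise knowledge matters. With $G=\sum_ig_i$, the best *common* radius already gives a decrease of $G^2/\big(2\sum_iL_i^0+2G\max_iL_i^1\big)$. This yields the unweighted bound in the appendix of [1] with only one scalar to tune. Our question concerns the weighted bound:

> *How many evaluations does it take to visit a point with $\mathcal G_L\le\varepsilon$ when $L$ is unknown?*

For a single pair $(L^0,L^1)$, backtracking removes the need to know the constants [3]. For many constants, the closest results we know assume convexity. Kunstner et al. [4] match the best per-coordinate stepsizes on strongly convex functions up to a factor $\sqrt{2d}$ in dimension $d$, using convexity to produce cutting planes. Online scaling [5] learns a preconditioner by regret minimization. Martínez-Rubio and Orabona [6] match the best of $k$ norms with a number of extra evaluations that grows linearly in $k$. Here the number of candidate geometries is exponential in $p$.

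## 3 Contributions

Throughout, $\Lambda=1+p/\ln N$.

⋄ **The exact deterministic price.** Under Assumption A, not knowing $L$ multiplies the complexity by $\Theta(\Lambda)$ (Theorem 1). An optimal method moves only $O(\log N)$ layers per step.

⋄ **A use for the other half of the inequality.** The lower bound on $B_f$ plays no role in the rate of tuned Gluon. It nevertheless reduces the deterministic price to about $\sqrt\Lambda$ (Theorem 2).

⋄ **A barrier for randomized tuning.** Under Assumption A, no randomized method improves on Theorem 1 by more than a logarithmic factor (Theorem 3).

| Result | Objective | Randomized? | Cost of unknown constants |
|---|---|---|---|
| [4] | strongly convex, $p$ coordinates | no | factor $O(\sqrt p)$ |
| [6], applied to a grid | convex | no | additive term exponential in $p$ |
| **Theorem 1** | nonconvex, Assumption A | no | factor $\Theta(\Lambda)$ |
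| **Theorem 2** | nonconvex, Assumption B | no | factor $\Omega(\sqrt\Lambda)$ and $O(\sqrt{\Lambda\ln 2p})$ |
| **Theorem 3** | nonconvex, Assumption A | yes | factor $\Omega(\Lambda/\ln2\Lambda)$ and $O(\Lambda)$ |

## 4 Main theory and results

A method is given the layer norms, $X^0$, $\varepsilon$, $N$, a range $\kappa\ge1$, and reference constants $\underline L$ with $\underline L_i^0+\underline L_i^1>0$. The hidden instance is a pair $(f,L)$ that satisfies the relevant assumption and
$$\underline L\le L\le\kappa\underline L\ \text{ entrywise},\qquad f(X^0)-\inf f\le N\varepsilon .$$
A query at any point returns the exact value and gradient. The method *succeeds* if some queried point has $\mathcal G_L\le\varepsilon$, which matches the minimum over iterates in [1]. The *complexity* is the least number of queries that suffices for all dimensions, norms and instances.

Let $H=2p\ln(2+\log_2\kappa)$, and let $c,C>0$ denote absolute constants. The three theorems assume
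$$\kappa\ge p,\qquad N\ge C(p+1)^8H^2. \tag{1}$$
The range thus enters only through $\log\log\kappa$. The lower bounds need only $\kappa\ge p$ and $N\ge\max\{p,C\}$.

### 4.1 Choosing radii by vote

Our method keeps a set $\mathcal V$ of candidates for $L$, as in the halving algorithm [7]. Like [6], it either accepts a trial step or learns from its failure. Initially, $\mathcal V$ contains every vector obtained by multiplying each entry of $\underline L$ by some $2^j$ with $0\le j\le\lceil\log_2\kappa\rceil$. Hence $\ln|\mathcal V|\le H$.

> **Algorithm 1.** Query $X=X^0$, then repeat:
> 1. Delete each $L\in\mathcal V$ with $\mathcal G_L(X)\le\varepsilon/2$. Stop if $\mathcal V$ is empty.
> 2. Choose radii by a vote among the candidates, and query the Gluon step $Y$.
> 3. If $f(Y)\le f(X)-\varepsilon/(16\lambda)$, set $X=Y$. Otherwise, delete the candidates that the data refute.

Appendix B.1 gives the voting rule and the parameter $\lambda$ for each assumption. Step 1 discards candidates whose goal has already been met, so every remaining voter can propose a useful step.

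### 4.2 Complexity results

**Theorem 1.** *Under Assumption A and (1), the deterministic complexity lies between $cN\Lambda$ and $CN\Lambda$.*

**Theorem 2.** *Under Assumption B and (1), the deterministic complexity lies between $cN\sqrt\Lambda$ and $CN\sqrt{1+p\ln(p+1)/\ln N}$.*

Algorithm 1 attains both upper bounds. A single run succeeds simultaneously for every valid $L$ in the given range.

**Why learning is not a one-off cost.** One might expect to pay $\mathrm{poly}(p)$ queries for the $2p$ constants and then run at full speed. In our deterministic hard instances, a hidden set of about half the layers is stiff. A step spread over many more than $\log N$ layers moves some stiff ones, and any curvature it meets can be blamed on them. Under Assumption B, the effect of a step on the *other* layers' gradients is also evidence. This extra evidence produces the square root.

**Scope of the lower bounds.** The hard instances have $L^1=0$ and $L^0\in\{1,p\}^p$. Their layer norms are Euclidean, which is the spectral norm on one-column matrices. Appendix B.2 also transfers the deterministic lower bounds to the exact criterion of [1, Theorem 1].

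### 4.3 Randomized case

The deterministic lower bounds build the objective after seeing the queries, so they say nothing about random search. The next result needs a different construction.

**Theorem 3.** *Under Assumption A and (1), every randomized method that succeeds with probability at least $1/2$ on all instances needs $cN\Lambda/\ln(2\Lambda)$ queries.*

When $N$ is polynomial in $p$, the price is therefore $p$ up to logarithmic factors. That is also the price of updating one layer at a time.

## 5 Conclusion and future work

For interacting layers, Gluon's weighted guarantee depends on knowledge that a black-box method cannot cheaply acquire. We determined the deterministic price under the descent inequality up to constants, and two related prices up to logarithms.

These are worst-case results in high dimension, and they do not say how hard a particular network is to tune. The upper bounds count oracle calls only: Algorithm 1 stores exponentially many candidates. Gaps of $\sqrt{\log p}$ and $\log\Lambda$ remain in Theorems 2 and 3. We have not treated gradient noise or randomized methods under Assumption B.

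## A Auxiliary lemmas

**Lemma 1.** *Let Assumption B hold. Fix $X,Y$, and put $y_i=\|\nabla_if(Y)-\nabla_if(X)\|_{(i)\star}$ and $d_i=\|Y_i-X_i\|_{(i)}$. If $v_i\ge0$ and $L_i^1v_i\le1$ for all $i$, then*
$$\sum_iy_iv_i\le3\sum_i\ell_i(X)(v_i^2+d_i^2). \tag{2}$$

*Proof.* Choose $V$ with $\|V_i\|_{(i)}=v_i$ and $\langle\nabla f(Y)-\nabla f(X),V\rangle=\sum_i y_iv_i$. This inner product equals
$$B_f(X,Y+V)-B_f(X,Y)-B_f(Y,Y+V).$$
Since $\ell_i(Y)\le\ell_i(X)+L_i^1y_i$, it is at most $\frac32\sum_i\ell_i(X)(v_i^2+d_i^2)+\frac12\sum_iy_iv_i$. Rearranging gives (2). ∎

We use the following standard facts about Moreau envelopes in a Euclidean space (see [8]). Let $u+\frac a2\|\cdot\|^2$ be finite and convex, and let $b\ge2a>0$. Define $u_b(x)=\min_y\{u(y)+\frac b2\|x-y\|^2\}$. The minimizer $y$ is unique and is characterized by $b(x-y)\in\partial u(y)$. The gradient $\nabla u_b(x)=b(x-y)$ is $b$-Lipschitz, and
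$$-a\|x'-x\|^2\le B_{u_b}(x,x')\le\tfrac b2\|x'-x\|^2 .$$

The next lemma is a variant of the bounded-below interpolation used in [9].

**Lemma 2.** *Let $b\ge1$, and let finitely many triples $(x_k,f_k,G_k)$ in a Euclidean space satisfy, for all $k,l$,*
$$f_l-f_k-\langle G_k,x_l-x_k\rangle\le\tfrac1{16}\|x_l-x_k\|^2,\qquad\|G_l-G_k\|\le\tfrac{\sqrt b}4\|x_l-x_k\|.$$
*Then some $C^1$ function $f$ has $f(x_k)=f_k$, $\nabla f(x_k)=G_k$, $\inf f\ge\min_k(f_k-\|G_k\|^2)$, and*
$$-\tfrac b2\|x'-x\|^2\le B_f(x,x')\le\tfrac12\|x'-x\|^2.$$

*Proof.* Put $y_k=x_k+G_k/b$ and
$$q_k(y)=f_k+\frac{\|G_k\|^2}{2b}+\langle G_k,y-y_k\rangle+\tfrac14\|y-y_k\|^2.$$
Let $u=-\min_kq_k$ and $f=-u_b$. The bounds on $B_f$ follow with $a=1/2$, and $f\ge\min_kq_k$ gives the bound on $\inf f$.

Since $\|y_l-y_k\|\ge\frac34\|x_l-x_k\|$ and $\frac9{64}\ge\frac1{16}+\frac1{32}$,
$$q_k(y_l)-q_l(y_l)=\tfrac14\|y_l-y_k\|^2-\big(f_l-f_k-\langle G_k,x_l-x_k\rangle\big)-\frac{\|G_l-G_k\|^2}{2b}\ge0.$$
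Thus $-G_l\in\partial u(y_l)$, so $y_l$ is the minimizer defining $u_b(x_l)$. This gives the required value and gradient. ∎

Lemma 2 lowers the infimum by a squared gradient norm. We therefore need a zero-chain, in the sense of [10], whose gradients are small. Ours has two levels; a different nested chain appears in [11].

Let $T=n^2$ and split $\{1,\dots,T\}$ into $n$ consecutive blocks of length $n$. The last index of each block is *long*, and the others are *short*. Set $a_j=1$ for short $j$ and $a_j=3n$ for long $j$. For $\psi\in\mathbb R^T$, define
$$P_s=\psi_s+\sum_{j\in I_s}(2\psi_j-a_j),$$
where $I_s$ consists of the indices $j<s$ that are long or lie in the block of $s$. Each $P_s$ involves at most $2n$ entries of $\psi$.

**Lemma 3.** *Suppose $\psi_j\ge-1$ for all $j$, and $\psi_j\le4$ for short $j$.*

*(a) If $\psi_j\le0$ for all $j\ge k$, then every maximizer of $s\mapsto P_s$ is at most $k$.*

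*(b) Let $s<T$ be a maximizer and let $l$ be the long index of its block. Then $\psi_l\le10n$, and $\psi_s\le2$ if $s\ne l$. Every $P_r$ with $r\ge s$ contains $\psi_s$ or $\psi_l$ with coefficient at least $1$.*

*Proof.* For short $s$, we have $P_{s+1}-P_s=\psi_s+\psi_{s+1}-1$. For long $s$, passing to $P_{s+1}$ drops $n-1$ short terms, each in $[-3,7]$. Hence
$$\psi_s-10n\le P_{s+1}-P_s\le\psi_s+\psi_{s+1}-3.$$
These relations give (a) and the bound on $\psi_s$ in (b), for both short and long $s$. If $s<l$, then $0\ge P_l-P_s\ge\psi_l-2-3n$, which bounds $\psi_l$. The last claim follows from the definition of $I_r$. ∎

**Lemma 4.** *There is a function $h:\mathbb R^T\to\mathbb R$ with $8$-Lipschitz gradient, $h(0)-\inf h\le41T$ and $\|\nabla h\|^2\le16\sqrt T$, with the following property. If $k<T$ and $x_j=0$ for all $j\ge k$, then $\nabla h(x)$ is supported on $\{1,\dots,k\}$ and $\|\nabla h(x)\|\ge1/2$.*

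*Proof.* Let $R_j=3$ for short $j$ and $R_j=11n$ for long $j$. Define continuous scalar functions $\psi_j$ by $\psi_j(0)=0$ and
$$\psi_j'(t)=\begin{cases}0,&t<-1,\\ 1,&-1<t\le R_j,\\ \big(1-(t-R_j)/2\big)_+,&t>R_j.\end{cases}$$
Let $P_s(y)$ be the chain evaluated at $(\psi_j(y_j))_j$.

Let $r(y)$ be the distance from $y$ to $[-\frac12,\infty)^T$. Put $Q=r^2/2$ where $r\le1$, and $Q=r-1/2$ elsewhere. Then $\nabla Q$ is $1$-Lipschitz, is entrywise nonpositive, and has norm $\min\{1,r\}$.

Set $u=\max_sP_s-Q$. The function $u+\|\cdot\|^2$ is convex, and $u\le19n^2+20n+1\le40T$. Each subgradient of $u$ equals $-\nabla Q$ plus a convex combination of subgradients of the maximal $P_s$. Its entries lie in $[0,3]$, and its norm is at most $2\sqrt{2n}+1\le4\sqrt n$.

Take $h=-u_8$. Then $\xi=-\nabla h(x)$ belongs to $\partial u(y)$ at the point $y=x-\xi/8$, so $x_j-\frac38\le y_j\le x_j$. At $x=0$ this gives $u_8(0)\ge P_1(y)\ge-\frac38$. The three global bounds follow.

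Now suppose $x_j=0$ for $j\ge k$. Then $y_j\in[-\frac38,0]$ for these $j$, so Lemma 3(a) gives the support claim. If some $y_j\le-1$, then $\|\xi\|\ge\|\nabla Q(y)\|\ge\frac12$. Otherwise, apply Lemma 3(b) to the least maximizer $s$. It gives $\psi_s'(y_s)=\psi_l'(y_l)=1$, and hence $\max\{\xi_s,\xi_l\}\ge\frac12$. ∎

## B Deterministic case

### B.1 Proof of the upper bounds

A candidate is *refuted* if some pair of queried points violates the inequality of Assumption A with that candidate's constants. Under Assumption B, a violation of (2) also refutes it.

Round a valid $L$ up to a grid point $\hat L$. Then $\hat L$ is valid and $\mathcal G_L\le2\mathcal G_{\hat L}$. Since $\hat L$ can only be deleted in Step 1, the algorithm has succeeded by the time it stops.

At most $16\lambda N$ steps are accepted. If each rejection deletes at least a fraction $\delta$ of $\mathcal V$, there are at most $1+H/\delta$ rejections. It remains to design votes with good values of $\lambda$ and $\delta$.

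Write $g_i,\ell_i$ for the values at the current point $X$, and let $\theta=\varepsilon/(4p)$. After Step 1, every candidate has $\sum_i\lfloor g_i^2/(\ell_i\theta)\rfloor\ge p$. We can therefore assign it an *allocation* $w\in\mathbb Z_{\ge0}^p$ with $\sum_iw_i=p$ and $w_i\theta\le g_i^2/\ell_i$. Put $\tau_i=w_i\theta/g_i$, with $\tau_i=0$ when $w_i=0$. For that candidate's constants,
$$g_i\tau_i=w_i\theta,\qquad\ell_i\tau_i^2\le w_i\theta,\qquad L_i^1\tau_i\le1. \tag{3}$$
Both rules below have an integer parameter $1\le m\le p$.

**The rule for Theorem 1.** Set $\lambda=p/m$. Split the layers into $\lceil p/m\rceil\le 2p/m$ fixed groups of size at most $m$. A *move* is a vector $v\in\mathbb Z_{\ge0}^p$ supported in one group with $\sum_iv_i=\lceil m/2\rceil$. There are at most $p4^m$ moves, and every allocation dominates some move entrywise. Choose the move dominated by the allocations of the most candidates, and use radii $v_i\theta/g_i$ on its support.

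By (3), each of these candidates predicts a decrease of at least $\frac12\sum_iv_i\theta\ge\varepsilon/(16\lambda)$. A rejection refutes them all, so we may take $\delta=1/(p4^m)$. The number of queries is at most
$$2+16Np/m+p4^mH.$$
With $m=\min\{p,\lfloor\frac14\log_2N\rfloor\}$ and (1), this is $O(N\Lambda)$. ∎

**The rule for Theorem 2.** Set $\lambda=120\sqrt{p/m}$ and $\delta=\frac18(p+1)^{-2m-3}$.

For an allocation $w$, sort the layers by decreasing $w_i$, breaking ties by index. Cut the list into consecutive groups $J_1,J_2,\dots$ of size $m$, the last possibly smaller. Let $j(i)$ be the group containing $i$. The *$j$-th signature* of $w$ is $\sigma_j(w)=(J_j,w|_{J_j})$. It takes at most $(p+1)^{2m}$ values.

Let $w'$ be the allocation of a uniformly random candidate. For a candidate's allocation $w$, define
$$\pi_j=\Pr[\sigma_j(w')=\sigma_j(w)],\qquad\bar w_{ij}=\mathbb E[w_i'\mid\sigma_j(w')=\sigma_j(w)],\qquad r_{ij}=w_i/\bar w_{ij},$$
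with $r_{ij}=0$ when $w_i=0$. Let
$$I=\Big\{i:w_i>0,\ \sum_{j<j(i)}r_{ij}\le4p/m\Big\},\qquad W=\sum_{i\in I}w_i.$$

*Claim 1. Some candidate has $W\ge p/2$, and $\pi_j\bar w_{ij}\ge2p\delta$ for all $i,j$ with $w_i>0$.*

Draw $w$ from a uniformly random candidate as well. Then $\mathbb E[r_{ij}\mid\sigma_j(w)]\le1$. If $j<j(i)$, sorting gives $w_i\le\frac1m\sum_{l\in J_j}w_l$, and this bound depends only on $\sigma_j(w)$. Therefore
$$\mathbb E\sum_iw_i\sum_{j<j(i)}r_{ij}\le\mathbb E\sum_j\Big(\frac1m\sum_{l\in J_j}w_l\Big)\sum_ir_{ij}\le\frac{p^2}m.$$
It follows that $\mathbb E(p-W)\le p/4$, so the first property fails with probability at most $1/2$.

For fixed $i,j$ and a signature value $\sigma$, we have $\Pr[\sigma_j(w)=\sigma,\ w_i\ge1]\le\mathbb E[w_i\mathbf 1_{\sigma_j(w)=\sigma}]$. The right side is the value of $\pi_j\bar w_{ij}$ for that signature. So the second property fails with probability at most $p^2(p+1)^{2m}\cdot2p\delta\le1/4$. This proves the claim.

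The rule picks the first such candidate in a fixed order. It uses radii $\tau_i/\lambda$ on $I$ and $0$ elsewhere. After a rejection, and before deleting candidates, it also queries the points $X^{(j)}$ in which only the groups $J_1,\dots,J_j$ have moved. Here $X^{(0)}=X$. A rejection thus costs at most $p$ queries.

*Claim 2. A rejection refutes at least a fraction $\delta$ of $\mathcal V$.*

Suppose it does not. Since $w_i'\le p$, Claim 1 gives, for all $i\in I$ and all $j$,
$$\mathbb E\big[w_i'\mathbf 1_{\text{unrefuted}}\mid\sigma_j(w')=\sigma_j(w)\big]\ge\bar w_{ij}-p\delta/\pi_j\ge\bar w_{ij}/2. \tag{4}$$
For $i\in I$, define
$$z_{ij}=\frac{\|\nabla_if(X^{(j)})-\nabla_if(X^{(j-1)})\|_{(i)\star}}{g_i},\qquad Z_i=\sum_{j<j(i)}z_{ij},\qquad\Omega=\sum_{i\in I}w_iZ_i.$$
For $j\le j(i)$, every candidate satisfies $\ell_i(X^{(j-1)})\le(1+Z_i)\ell_i(X)$.

Fix $j$ and an unrefuted candidate with signature $\sigma_j(w)$. Denote its allocation and radii by $w'$ and $\tau'$. Put $\eta=m/(240p)$ and $I_{>j}=\{i\in I:j(i)>j\}$. Apply (2) to the pair $X^{(j-1)},X^{(j)}$, with $v_i=\eta r_{ij}\tau_i'$ on $I_{>j}$ and $v_i=0$ elsewhere. This choice is admissible because $\eta r_{ij}\le1$ on $I_{>j}$. Using (3) and the equality $w'=w$ on $J_j$, we get
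$$\eta\sum_{i\in I_{>j}}r_{ij}w_i'z_{ij}\le3\eta^2\sum_{i\in I_{>j}}(1+Z_i)r_{ij}^2w_i'+\frac3{\lambda^2}\sum_{i\in I\cap J_j}(1+Z_i)w_i.$$
Average over the candidates with this signature, counting refuted ones as zero, and use (4) on the left. Then sum over $j$ and use the definition of $I$:
$$\frac\eta2\,\Omega\le\Big(\frac{12\eta^2p}m+\frac3{\lambda^2}\Big)(W+\Omega).$$
With our constants this reads $\Omega\le(W+\Omega)/5$, so $\Omega\le W/4$.

By (4), each signature $\sigma_j(w)$ is shared by an unrefuted candidate. That candidate's descent inequality gives
$$f(X^{(j)})-f(X^{(j-1)})\le\frac\theta\lambda\sum_{i\in I\cap J_j}w_i\Big(-1+Z_i+\frac{1+Z_i}{2\lambda}\Big).$$
Summing over $j$ yields $f(Y)-f(X)\le-\theta W/(2\lambda)\le-\varepsilon/(16\lambda)$. The step would then have been accepted, a contradiction. This proves the claim.

The number of queries is therefore $O\big(N\sqrt{p/m}+(p+1)^{2m+4}H\big)$. Take $m=\min\{p,\lfloor\ln N/(4\ln(p+1))\rfloor\}$. By (1), the second term is $O(N)$, and the stated bound follows. ∎

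### B.2 Proof of the lower bounds

For $S\subseteq\{1,\dots,p\}$, let $L^1=0$, and let $L_i^0=1$ on $S$ and $L_i^0=p$ off $S$. Write
$$\|D\|_S^2=\sum_iL_i^0\|D_i\|_2^2.$$
Then $\mathcal G_L$ is the squared dual norm of the gradient. The idea of hiding a random set $S$ behind a symmetric function comes from submodular lower bounds [12].

Let $m=\min\{p,8\ln N\}$, so that $p/m\ge\Lambda/9$. Take $b=p/m$ for Theorem 1 and $b=1$ for Theorem 2. Put
$$\sigma=\sqrt{bp/m},\qquad M=576p/\sigma,\qquad\varepsilon=p/16.$$
Let $T$ be the largest square not exceeding $10^{-6}N\sigma$. Note that $M\ge576m$, $\sigma\le N$ and $T\le N^2$. We show that $T-1$ queries do not suffice. We may assume that the first query $X^1$ is the starting point $0$.

**A transcript independent of $S$.** Each layer is $\mathbb R^{2T}$. With $h$ from Lemma 4, answer the queries according to
$$F(X)=M\,h\Big(E^\top\sum_iX_i\big/M\Big),$$
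where $E$ has orthonormal columns $e_1,\dots,e_T$. As in [10], choose $e_k$ after the $k$-th query, orthogonal to the earlier columns and to $\sum_iX_i^l$ for all queries $X^l$ made so far. Choose $e_T$ in the same way at the end.

By Lemma 4, the $k$-th answer depends only on $e_1,\dots,e_k$, so this procedure is consistent. Moreover, $\|\nabla_iF(X^k)\|_2\ge1/2$ for all $i$ and all $k<T$.

**Choosing $S$.** We claim that some $S$ with $|S|\ge p/2$ satisfies
$$\sum_i\|D_i\|_2\le3\sqrt m\,\|D\|_S\quad\text{for every }D=X^l-X^k. \tag{5}$$
If $m=p$, take all layers. Otherwise choose $S$ uniformly at random, and write $d_i=\|D_i\|_2$. By Hoeffding's inequality,
$$\sum_{i\in S}d_i-\sum_{i\notin S}d_i\le\sqrt m\,\|d\|_2$$
except with probability $e^{-m/2}\le T^{-2}$. Together with $\sum_{i\notin S}d_i\le\|D\|_S$, this implies (5). There are fewer than $T^2/2$ pairs, and $\Pr[|S|\ge p/2]\ge1/2$. So a suitable $S$ exists.

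**Interpolation.** By (5) and Lemma 4,
$$B_F(X^k,X^l)\le36\frac mM\|D\|_S^2\le\tfrac1{16}\|D\|_S^2.$$
The dual norm of $\nabla F(X^l)-\nabla F(X^k)$ is at most $24\sqrt{pm}\,\|D\|_S/M=\sqrt b\,\|D\|_S/24$.

Apply Lemma 2 in the Euclidean norm $\|\cdot\|_S$, identifying gradients with their representatives in that inner product. It gives a function $f$ with the same transcript that satisfies Assumption A, and also Assumption B when $b=1$. Its initial gap satisfies
$$\frac{f(0)-\inf f}\varepsilon\le\frac{41MT+16p\sqrt T}{p/16}=\frac{377856\,T}\sigma+256\sqrt T\le N.$$
Every query has $\mathcal G_L\ge|S|/4>\varepsilon$. Since $T-1\ge cN\sigma$, both lower bounds follow. ∎

**Remark.** The same $f$ is also valid with $L^1=L^0$. The weighted gradient sum in [1, Theorem 1] is then at least $p/2$ at every query. The iteration bound of that theorem, whose proof needs only Assumption A, lets tuned Gluon bring the sum down to $p/4$ within $\lceil5N\rceil$ iterations.

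## C Randomized case

We prove Theorem 3. Let $m=20000\ln N$.

If $p<2m$, the claim is an $\Omega(N)$ bound, which follows from [10, Theorem 2]. That theorem gives functions with $1$-Lipschitz gradient and initial gap $\Delta$ on which any randomized method needs $\Omega(\Delta/\varepsilon)$ queries to reach $\|\nabla f\|_2^2\le\varepsilon$ with probability $1/2$.

So assume $p\ge2m$, and set
$$\gamma=\frac1{\ln(1+p/m)}\le1,\qquad\rho=\frac\gamma{8000},\qquad\varepsilon=\frac{\rho p}{2\cdot10^5}.$$
Let $T=n^2$ be the largest square not exceeding $c_0N\gamma p/m$, where $c_0$ is a small absolute constant. Put each layer in $S$ independently with probability $\rho$, and define $L$ and $\|\cdot\|_S$ as in Appendix B.2. Independently, draw a uniformly random orthonormal frame $e_1,\dots,e_T$ in $\mathbb R^d$.

### C.1 A convex function with a hidden minimizer

We use nested cones, in the manner of the one-dimensional bounds in [13]. Let $\zeta_1,\dots,\zeta_T$ be independent and uniform on $[-1,1]$. For a small $\eta\le1/2$, put
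$$c_j=\sum_{l=1}^j\zeta_l\eta^l,\qquad b_j=3\sum_{l=1}^j\eta^l,\qquad\omega_k(t)=\max_{0\le j\le k}\big\{b_j+(3-j/T)|t-c_j|\big\}.$$
For $j>k$, we have $3|c_j-c_k|\le b_j-b_k\le6\eta^{k+1}$. So cone $j$ exceeds cone $k$ by at most $12\eta^{k+1}-|t-c_k|/T$. Consequently,
$$\omega_T(t)=\omega_k(t)\quad\text{whenever }|t-c_k|\ge12T\eta^{k+1}. \tag{6}$$
The same estimate gives $\omega_T(c_T)=b_T$, and hence $\omega_T(t)\ge\omega_T(c_T)+2|t-c_T|$.

Define $\nu_0$ by $\nu_0(0)=\nu_0'(0)=0$, with $\nu_0''(t)=\gamma/(m/p+|t|)$ on $[-1,1]$ and $\nu_0''=0$ elsewhere. Then $|\nu_0'|\le1$. The function $\nu=\nu_0+\omega_T$ is convex and satisfies
$$3|t|\le\nu(t)\le4|t|+12\eta.$$
Away from $c_T$, its slopes have the sign of $t-c_T$ and magnitude in $[1,4]$.

### C.2 One stage

For $x\in\mathbb R^p$ and $\mu\ge m$, let
$$U(x)=\sum_i\nu(x_i),\qquad\phi_\mu(x)=\frac{\mu U(x)}{\mu+U(x)}.$$
Put $\chi(t)=\min\{1,(m/p+|t|)/\gamma\}$, so that $1+\nu_0''\ge1/\chi$. Call $x$ *balanced* if
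$$\sum_{i\in S}\chi(x_i)\le\frac{m+\|x\|_1}{1000}.$$
The function $\phi_\mu$ saturates quickly. The next lemma shows that, between balanced points, the convexity of $\nu$ compensates for the part of this curvature that falls on $S$.

**Lemma 5.** *Let $x,y$ be balanced. Let $\xi_i=\mu^2\nu'(x_i)/(\mu+U(x))^2$, where $\nu'(x_i)$ is any subgradient. Then*
$$\phi_\mu(y)-\phi_\mu(x)-\langle\xi,y-x\rangle\ge-\|y-x\|_S^2.$$

*Proof.* Put $D=y-x$, $V_x=\mu+U(x)$, $V_y=\mu+U(y)$, and
$$B=V_y-V_x-\sum_i\nu'(x_i)D_i\ge0.$$
The left side of the claim equals
$$\frac{\mu^2}{V_x^2}\Big(B-\frac{(V_y-V_x)^2}{V_y}\Big). \tag{7}$$
Between $x_i$ and $y_i$ we have $\chi\le\chi(x_i)+\chi(y_i)$. Integrating $1+\nu_0''\ge1/\chi$ and using the convexity of $\omega_T$ gives
$$\sum_{i\in S}\frac{D_i^2}{\chi(x_i)+\chi(y_i)}\le\|D\|_S^2+2B.$$
Apply Cauchy–Schwarz separately on $S$ and on its complement. Balance and the bound $V_x\ge m+\|x\|_1$, with its analogue for $y$, give
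$$\|D\|_1^2\le\frac{V_x+V_y}{500}\big(\|D\|_S^2+2B\big)+2\|D\|_S^2. \tag{8}$$
Also, $|V_y-V_x|\le4\|D\|_1$.

If $V_y\ge V_x/2$, then (8) yields $(V_y-V_x)^2/V_y\le B+\|D\|_S^2$, and (7) proves the claim.

If $V_y<V_x/2$, then $V_x+V_y\le12\|D\|_1$ and $\|D\|_1\ge m/8$. Substituting these bounds and $B\le8\|D\|_1$ into (8) gives $8\|D\|_1\le\|D\|_S^2$. The claim follows because $\phi_\mu$ is $4$-Lipschitz in $\ell_1$ and $|\xi_i|\le4$. ∎

### C.3 The objective

For $X\in(\mathbb R^d)^p$, let $x^j(X)=(\langle e_j,X_i\rangle)_i\in\mathbb R^p$. Set $\mu_j=5m$ for short $j$ and $\mu_j=20nm$ for long $j$. Evaluate the chain of Lemma 3 at
$$\psi_j=\phi_{\mu_j}(x^j(X))/m-1,$$
and let $A=m\max_sP_s$. The hypotheses of Lemma 3 hold, and $-m\le A\le67mT$.

Let $\mathcal D$ be the set of $X$ for which every $x^j(X)$ is balanced. For $X\in\mathcal D$, apply Lemma 5 to the terms of a maximal $P_s$. By orthonormality, we obtain a vector $\xi_X$ with $\|\xi_X\|_2^2\le128np$ and
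$$A(Y)\ge A(X)+\langle\xi_X,Y-X\rangle-2\|Y-X\|_S^2\qquad\text{for all }Y\in\mathcal D.$$
For arbitrary $Y$, let $\tilde A(Y)$ be the larger of $-m$ and the supremum of the right side over $X\in\mathcal D$. Then:

- $\tilde A=A$ on $\mathcal D$;
- $\tilde A+2\|\cdot\|_S^2$ is convex;
- $-m\le\tilde A\le67mT+16np$.

The last two properties make $\tilde A$ Lipschitz, with a constant depending only on $p,m,T$.

Let $\alpha=1/(1000nm)$, and let $\varphi$ be a smooth symmetric probability density supported in the Euclidean ball of radius $\varrho\le1$. Define
$$u(X)=\max\Big\{\tilde A(X)-\alpha\|X\|_2^2,\ -A_0-\tfrac\alpha2\|X\|_2^2\Big\},\qquad f=-\tfrac18\,u*\varphi,$$
where $A_0>0$ is chosen next. Since $u+4\|\cdot\|_S^2$ is convex, $f$ satisfies Assumption A. Moreover,
$$f(0)-\inf f\le9mT+2p\sqrt T\le C(c_0+\sqrt{c_0})N\varepsilon\le N\varepsilon.$$
Here we used $\gamma m\ge1$ and $p\le N$, and took $c_0$ small.

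The second branch of $u$ handles distant queries. We always have
$$8\|\nabla f(X)\|_2\ge\alpha\|X\|_2-2-\mathrm{Lip}(\tilde A).$$
The second branch can attain the maximum at $Y$ only if $\frac\alpha2\|Y\|_2^2\ge A_0-m$. So for $A_0$ large enough,
$$\mathcal G_L(X)\ge p>\varepsilon\quad\text{if the second branch attains the maximum within distance 1 of }X. \tag{9}$$
Next choose $r$ so large that the second branch dominates outside the ball of radius $r-1$, using only the bound $67mT+16np$. Both $A_0$ and $r$ depend only on $p,m,T$.

### C.4 Proof of Theorem 3

Fix the method's random seed. Consider an *ideal run* with queries $X^1,\dots,X^{T-1}$. Its $k$-th query is answered as above, except that $\tilde A$ is replaced by $m\max_{s\le k}P_s$, computed with $\omega_k$ in place of $\omega_T$. Then $X^k$ depends only on those $e_j,\zeta_j$ with $j<k$, and it is independent of $S$.

Each of the following events has probability at least $0.9$.

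1. *For all $i,j,k$, we have $|x_i^j(X^k)-c_k|>13T\eta^{k+1}$.* Since $\zeta_k$ is independent of $x^j(X^k)$, the failure probability is at most $13pT^3\eta$. We take $\eta$ small enough for this, and also at most $m/(48p)$.

2. *If $\|X^k\|_2\le r$, then $|x_i^j(X^k)|\le m/(8p)$ for all $i$ and all $j\ge k$.* Given the past, each such coordinate has second moment at most $r^2/(d-T)$. We take $d$ large.

3. *Every $x=x^j(X^k)$ satisfies $\sum_{i\in S}\chi(x_i)\le(m+\|x\|_1)/2000$.* Indeed,
$$\mathbb E_S\exp\Big(\sum_{i\in S}\chi(x_i)\Big)\le\exp\Big(2\rho\sum_i\chi(x_i)\Big)\le\exp\frac{m+\|x\|_1}{4000}.$$
So each of the at most $T^2\le N^4$ vectors fails with probability at most $e^{-m/4000}=N^{-5}$.

4. *We have $|S|\ge\rho p/2$.* This follows from Chebyshev's inequality, since $\rho p\ge m/8000$.

Assume all four events hold, and let $\mathcal B_k$ be the ball of radius $\varrho$ about $X^k$. Choose $\varrho\le\eta^T$ small enough, depending only on $p,m,T,\eta$, that the following hold on $\mathcal B_k$ whenever $\|X^k\|_2\le r$:

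- By event 3, every $x^j$ is balanced, so $\tilde A=A$.
- By event 2, $U(x^j)\le m$ and hence $\psi_j\le0$ for $j\ge k$. By Lemma 3(a), all maximizers of the chain are at most $k$.
- By event 1 and (6), we may replace $\omega_T$ by $\omega_k$, and each $x_i^j-c_T$ has constant sign.
- Each $U(x^j)$ varies by at most $m$.

If $\|X^k\|_2>r$, both the real and the ideal answer come from the second branch alone. By induction on $k$, the real run equals the ideal run.

It remains to show that no query succeeds. By (9), we may assume that $\|X^k\|_2\le r$ and that $u=A-\alpha\|\cdot\|_2^2$ on $\mathcal B_k$. Let $s$ be the least index that maximizes the chain somewhere in $\mathcal B_k$, and let $l$ be the long index of its block. At that point, Lemma 3(b) gives $U(x^j)\le\frac32\mu_j$ for $j\in\{s,l\}$. Throughout $\mathcal B_k$ we therefore have $U(x^j)\le2\mu_j$, so
$$\frac{\mu_j^2}{(\mu_j+U(x^j))^2}\ge\frac19 .$$

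Almost everywhere, $\nabla A$ is the gradient of $mP_{s'}$, where $s'\ge s$ is the least maximizer at that point. By Lemma 3(b), for one $j\in\{s,l\}$ the coefficient of $\psi_j$ in $P_{s'}$ has $\varphi$-average at least $1/2$. For every layer $i$, the slope $\nu'(x_i^j)$ has constant sign and magnitude at least $1$. Also $|x_i^j|\le U(x^j)/3\le40nm/3$. Hence
$$8\,|\langle e_j,\nabla_if(X^k)\rangle|\ge\frac1{18}-2\alpha\cdot\frac{40nm}3\ge\frac1{36}.$$
By event 4, $\mathcal G_L(X^k)\ge|S|/288^2>\varepsilon$.

For every seed, all $T-1$ queries thus fail with probability at least $0.6$ over the instance. Averaging over the seed gives a fixed admissible instance on which the method fails with probability at least $0.6$. Finally,
$$T-1\ge cN\gamma p/m\ge c'N\Lambda/\ln(2\Lambda)$$
for an absolute constant $c'>0$. ∎
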